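\documentclass[9pt,journal,twoside,final]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\med}{med}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ia}{\mathrm{a}}
\newcommand{\ib}{\mathrm{b}}
\newcommand{\law}[1]{\Prob_{#1}^{T}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Distributional Observability of Linear Stochastic Systems:
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stochastic system is distributionally observable if the law of its output
determines the law of its initial state. A theorem of Massiani et al.\ makes
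two assertions on linear systems with noise independent of the initial state:
noise changes neither which initial states are distinguishable, nor whether
the system is observable. We prove the first assertion for arbitrary noise by
taking a median. The second is false as stated, and we give a scalar
counterexample valid for all horizons. We prove it in a few lines when the zero
set of the characteristic function of the output noise has empty interior,
which covers Gaussian and bounded noise. When the state space is all of
$\R^n$, the same identity yields a necessary and sufficient condition for
distributional observability under arbitrary noise.
\end{abstract}

\section{Introduction}

\IEEEPARstart{O}{bservability} asks whether the output of a system determines
where the system started. Under noise, the output is random, and the question
can be put to its law instead. It then has two versions: the unknown may be an
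initial \emph{state}, or an initial \emph{distribution}.

Massiani, Buisson-Fenet, Solowjow, Di~Meglio, and Trimpe~\cite{MBS} base a
data-driven analysis of distinguishability on this point of view. Their main
theorem~\cite[Theorem~2]{MBS} relates it to the classical theory. For a linear
system, and with no restriction on the distribution of the noise, it asserts
the following.
\begin{itemize}
\item[(S)] A pair of initial states is distributionally distinguishable if,
and only if, (iff) it is distinguishable for the noise-free system.
\item[(D)] Distributional observability holds iff the noise-free system is
observable.
\end{itemize}
The proof in~\cite{MBS} has three steps. It factors the characteristic
function of the output, cancels the factor due to the noise, and, for~(D),
identifies two $\sigma$-algebras by means of a measurable left inverse.

We first prove (S) at full strength with none of these steps
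(Theorem~\ref{thm:states}): up to a constant, the noise-free output is the
median of the noisy one. This also gives the ``only if'' half of~(D) for
arbitrary noise.

We do not prove the ``if'' half of (D) as stated, because it is false
(Example~\ref{ex:counter}). The cancelled factor can vanish on an open set, and
the noise then erases certain frequencies of the initial distribution. We show
instead that the system is distributionally observable when the remaining
frequencies are dense. This proves (D) whenever the zero set of that factor has
empty interior, and the argument on $\sigma$-algebras is no longer needed
(Theorem~\ref{thm:distributions}). On the state space $\R^n$, density is also
necessary (Theorem~\ref{thm:necessity}), so the corrected result covers every
case in which the conclusion is true.

\subsection{Related Work}

We are not aware of an earlier correction of (D), or of the criterion of
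Theorem~\ref{thm:necessity} for linear systems. The tools are classical,
however, and we indicate here where they come from.

\subsubsection{Stochastic Observability}
Van Handel~\cite{vH1} defines observability of hidden Markov models as
injectivity of the map from initial laws to output laws. He notes
in~\cite[Remark~1.2]{vH1} that this gives the classical criterion for linear
systems driven by Wiener processes. Additive measurement noise with a nowhere
vanishing characteristic function is treated in~\cite{vH2}; see
also~\cite{MY}. Zeng et al.~\cite{ZWEA} recover the initial distribution of a
noise-free linear system from the time marginals of its output. As in their
work, we read the characteristic function of the initial state through a
transposed output map.

\subsubsection{Identifiability of Initial States}
The closest precursor of (S) that we know is due to Wang et
al.~\cite[Proposition~1]{WMTS}. For zero-mean noise, they show that the initial
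state is identifiable from the output law iff the system is observable, and
they recover it from output means in an example. Means need not exist in the
setting of~(S). Using a median to identify a location parameter in their
absence is a standard device in statistics.

\subsubsection{Deconvolution}
It is classical that a common factor cannot always be cancelled from a
convolution~\cite[Section~XV.2a]{Fel}; Example~\ref{ex:counter} carries this
phenomenon over to a dynamical system. Perturbing a density within a frequency
band, as we do for Theorem~\ref{thm:necessity}, also underlies the description
of characteristic translation-invariant kernels in~\cite[Theorem~9]{SGFSL}.
Exponential tails are a known way around zeros of characteristic
functions~\cite{EW}.

\subsection{Notations}

The characteristic function of a random vector $Z\in\R^d$ with law $\mu$ is
$\chi_Z(u)=\chi_\mu(u)=\E[e^{\mathrm{i}u^\top Z}]$. It is continuous, equals
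$1$ at the origin, satisfies $\chi_Z(-u)=\overline{\chi_Z(u)}$, and
determines~$\mu$~\cite[Chapter~XV]{Fel}. We say that $Z$, or $\mu$, has an
\emph{exponential moment} if $\E[e^{c\|Z\|}]<\infty$ for some $c>0$. The state
space $\X$ is a nonempty open subset of $\R^n$, $n\geq1$, and an initial
distribution is a Borel probability measure on~$\X$.

\section{Distinguishability}

We set up the system and the definitions (Section~\ref{sec:setting}), prove
(S) (Section~\ref{sec:states}), and then prove the corrected form of (D)
(Section~\ref{sec:distributions}). All notions refer to a fixed, arbitrary
horizon $T\in\N$.

\subsection{Deterministic and Distributional Distinguishability}
\label{sec:setting}

The object of study is the linear system
\begin{equation}\label{eq:system}
\begin{split}
X_{t+1}&=AX_t+Q\eta_t,\\
Y_t&=CX_t+R\epsilon_t,
\end{split}
\end{equation}
with $X_0\sim\mu$. Setting the noise to zero gives the \emph{nominal} system.
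The sequence $(\eta_t,\epsilon_t)_t$ has a fixed law and is independent
of~$X_0$. It may be correlated in time, and needs neither moments nor a
density.

Unrolling~\eqref{eq:system}, the output trajectory
$\Gamma(T,\mu)=(Y_0,\dots,Y_T)$ is
\begin{equation}\label{eq:superposition}
\Gamma(T,\mu)=\Obs X_0+N.
\end{equation}
Here, $\Obs$ is the matrix with block rows $C,CA,\dots,CA^T$, and the
\emph{output noise} $N$ has blocks
$N_t=R\epsilon_t+\sum_{s=0}^{t-1}CA^{t-1-s}Q\eta_s$. We write $\law{\mu}$ for
the law of $\Gamma(T,\mu)$, and identify a state $x$ with the Dirac measure
at~$x$.

\begin{definition}[{\cite[Definitions~1 and~2]{MBS}}]
States $x_\ia,x_\ib\in\X$ are \emph{distinguishable} for the nominal system if
$\Obs x_\ia\neq\Obs x_\ib$, and that system is \emph{observable} if this holds
whenever $x_\ia\neq x_\ib$. Initial distributions $\mu_\ia,\mu_\ib$ are
\emph{distributionally distinguishable} if $\law{\mu_\ia}\neq\law{\mu_\ib}$,
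and~\eqref{eq:system} is \emph{distributionally observable} if this holds
whenever $\mu_\ia\neq\mu_\ib$.
\end{definition}

Since $\X$ is open, observability means that $\ker\Obs=\{0\}$ or,
equivalently, that $\Obs^\top$ is onto $\R^n$.

\begin{remark}[Independence]
In~\cite{MBS}, the hypothesis is phrased as independence of $\eta_t$ and
$\epsilon_t$ from $(X_s)_{s\leq t}$. The proof there uses it as independence of
the two summands in~\eqref{eq:superposition}, and we follow that reading. The
distinction affects neither (S), where $X_0$ is constant, nor
Example~\ref{ex:counter}, which satisfies both forms.
\end{remark}

\subsection{Noise and Initial States}\label{sec:states}

\begin{theorem}\label{thm:states}
For every law of the noise and all $x_\ia,x_\ib\in\X$,
\begin{equation}
\law{x_\ia}=\law{x_\ib}\iff\Obs x_\ia=\Obs x_\ib.
\end{equation}
\end{theorem}

This is (S). As Dirac measures are initial distributions, it also shows that
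distributional observability always implies observability.

\begin{IEEEproof}
Let $\med(Z)$ be the coordinatewise lower median of a random vector $Z$, that
is, $\med(Z)_j=\inf\{c:\Prob[Z_j\leq c]\geq 1/2\}$. It is finite, depends only
on the law of $Z$, and commutes with translations.
By~\eqref{eq:superposition},
\begin{equation}\label{eq:median}
\Obs x=\med\big(\Gamma(T,x)\big)-\med(N),
\end{equation}
so $\law{x}$ determines $\Obs x$. Conversely, $\Obs x$ determines the law of
$\Obs x+N$.
\end{IEEEproof}

\begin{remark}[Nonlinear Systems]\label{rem:nonlinear}
The proof does not use that $x\mapsto\Obs x$ is linear. It therefore gives (S)
for every nonlinear system with additive measurement noise and no process
noise as well: replace $\Obs x$ by the nominal output trajectory, and $N$ by
$(\epsilon_0,\dots,\epsilon_T)$.
\end{remark}

\subsection{Noise and Initial Distributions}\label{sec:distributions}

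For a random initial state, the relevant object is the set of \emph{visible
frequencies}
\begin{equation}
V=\{\Obs^\top\xi:\chi_N(\xi)\neq0\}\subset\R^n.
\end{equation}

\begin{theorem}\label{thm:distributions}
If $V$ is dense in $\R^n$, then~\eqref{eq:system} is distributionally
observable. In particular, (D) holds if the zero set of $\chi_N$ has empty
interior.
\end{theorem}

A frequency can be lost in two ways: it may lie outside the range of
$\Obs^\top$, or $\chi_N$ may vanish on all of its preimages. Observability of
the nominal system only rules out the first.

\begin{IEEEproof}
By~\eqref{eq:superposition} and independence,
$\chi_{\Gamma(T,\mu)}(\xi)=\chi_\mu(\Obs^\top\xi)\,\chi_N(\xi)$. Hence,
\begin{equation}\label{eq:classes}
\law{\mu_\ia}=\law{\mu_\ib}\iff\chi_{\mu_\ia}=\chi_{\mu_\ib}\text{ on }V.
\end{equation}
Continuous functions that agree on a dense set are equal, which proves the
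first claim. For the second, if the nominal system is observable, the
continuous surjection $\Obs^\top$ maps the dense set $\{\chi_N\neq0\}$ to a
dense set, namely $V$. The other half of (D) follows from
Theorem~\ref{thm:states}.
\end{IEEEproof}

This completes the proof of the corrected theorem. In applications, it is
enough that either the noise or the initial distributions have light tails.

\begin{corollary}\label{cor:tails}
Let the nominal system be observable.
\begin{enumerate}
\item If $N$ has an exponential moment, e.g., if the noise is Gaussian or
bounded, then~\eqref{eq:system} is distributionally observable.
\item For every law of the noise, any two distinct initial distributions with
exponential moments are distributionally distinguishable.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Under an exponential moment, a characteristic function extends holomorphically
to a tube $\{\|\operatorname{Im}u\|<c\}$, and is thus real-analytic. A
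real-analytic function on $\R^d$ that vanishes on a nonempty open set is zero.
Since $\chi_N(0)=1$, the first claim follows from
Theorem~\ref{thm:distributions}. For the second, $\chi_N$ is nonzero near the
origin and the linear surjection $\Obs^\top$ is open, so $V$ contains a
neighborhood of $0$. If $\law{\mu_\ia}=\law{\mu_\ib}$, the real-analytic
function $\chi_{\mu_\ia}-\chi_{\mu_\ib}$ vanishes there
by~\eqref{eq:classes}, and hence everywhere.
\end{IEEEproof}

\section{Limits of Distributional Observability}

We now show that (D) fails without an additional hypothesis
(Section~\ref{sec:counter}), and that density of $V$ is the weakest possible
one when $\X=\R^n$ (Section~\ref{sec:exact}).

\subsection{A Counterexample}\label{sec:counter}

\subsubsection{Background}
The Fej\'er density $p$ and its characteristic function $\Lambda$
are~\cite[Section~XV.2]{Fel}
\begin{equation}
p(x)=\frac{1-\cos x}{\pi x^2},\qquad\Lambda(u)=\max\{1-|u|,0\}.
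\end{equation}
Further, for a probability measure $\mu$ on $\R^n$ and $\omega\in\R^n$, the
nonnegative measure $(1+\cos\omega^\top x)\,\dd\mu(x)$ has Fourier transform
\begin{equation}\label{eq:modulation}
u\mapsto\chi_\mu(u)+\tfrac12\chi_\mu(u+\omega)+\tfrac12\chi_\mu(u-\omega),
\end{equation}
as one sees by writing the cosine with exponentials. The value at $u=0$ is its
total mass.

\subsubsection{A Scalar System}
Assertion (D) already fails for a stable system whose state is measured
directly.

\begin{example}\label{ex:counter}
Let $\X=\R$ and
\begin{equation}
X_{t+1}=\tfrac12X_t+\eta_t,\qquad Y_t=X_t+\epsilon_t,
\end{equation}
where $\eta_t$ is standard Gaussian, $\epsilon_t$ has density $p$, and all of
these variables and $X_0$ are mutually independent. The nominal system is
observable for every $T$, since $C=1$. Yet, the distinct initial distributions
\begin{equation}
\dd\mu_\ia=p(x)\,\dd x,\qquad\dd\mu_\ib=(1+\cos3x)\,p(x)\,\dd x
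\end{equation}
have the same output law for every $T$.

Indeed, $\Lambda(u\pm3)=0$ for $|u|\leq2$. By~\eqref{eq:modulation}, $\mu_\ib$
has mass one and $\chi_{\mu_\ia}=\chi_{\mu_\ib}$ on $[-2,2]$. Next,
$\chi_N(\xi)$ contains the factor $\prod_{t=0}^T\Lambda(\xi_t)$. If it is
nonzero, then $|\xi_t|<1$ for all $t$, and so
$|\Obs^\top\xi|=|\sum_{t=0}^T2^{-t}\xi_t|<2$. Thus $V\subset(-2,2)$,
and~\eqref{eq:classes} gives $\law{\mu_\ia}=\law{\mu_\ib}$.
\end{example}

\begin{remark}[Finite Moments Do Not Help]
The example only uses that the characteristic function of $p$ vanishes outside
$(-1,1)$. Take a smooth, real, even $\varphi\neq0$ supported in $[-1/2,1/2]$,
and replace $p$ by the normalized square of its Fourier transform. This density
is even and rapidly decreasing, and its characteristic function is a multiple
of $\varphi*\varphi$. Hence, (D) fails even if the noise and both initial
distributions are centered with finite moments of all orders.
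\end{remark}

\begin{remark}[Additive Noise]
The same cancellation is used in~\cite[Example~1]{MBS} to claim that adding
independent noise is always injective on distributions.
Example~\ref{ex:counter} with $T=0$ refutes this. The consequence for initial
states, obtained there through~\cite[Corollary~1]{MBS}, remains true by
Remark~\ref{rem:nonlinear}.
\end{remark}

\subsection{An Exact Criterion}\label{sec:exact}

The construction above works inside any gap of $V$.

\begin{theorem}\label{thm:necessity}
Let $\X=\R^n$. For every law of the noise, \eqref{eq:system} is
distributionally observable iff $V$ is dense in $\R^n$.
\end{theorem}

For $\Obs=I$, this says that $\chi_N$ can be cancelled for all pairs of
distributions exactly when its zero set has empty interior. The second claim of
Theorem~\ref{thm:distributions} thus covers every noise for which the
cancellation rule used in~\cite{MBS} is valid.

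\begin{IEEEproof}
Sufficiency is Theorem~\ref{thm:distributions}. Suppose that $V$ is not dense.
Since $V=-V$, there are $\omega\in\R^n$ and $r>0$ such that
$\|u\pm\omega\|_\infty\geq r$ for all $u\in V$. As $0\in V$, we have
$\omega\neq0$. Set
\begin{equation}
\dd\mu_\ia=\prod_{j=1}^n r\,p(rx_j)\,\dd x,\quad
\dd\mu_\ib=(1+\cos\omega^\top x)\,\dd\mu_\ia.
\end{equation}
The function $\chi_{\mu_\ia}(v)=\prod_j\Lambda(v_j/r)$ vanishes when
$\|v\|_\infty\geq r$. By~\eqref{eq:modulation}, the Fourier transforms of
$\mu_\ia$ and $\mu_\ib$ therefore agree on $V$. In particular, they agree at
$0$, so $\mu_\ib$ is a probability measure. It differs from $\mu_\ia$ because
$\cos\omega^\top x\neq0$ almost everywhere, while
$\law{\mu_\ia}=\law{\mu_\ib}$ by~\eqref{eq:classes}.
\end{IEEEproof}

\begin{corollary}
Let $\X=\R^n$ and let $R$ have full row rank. If the coordinates of
$(\epsilon_t)_t$ are independent with density $p$, and independent of the
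process noise, then~\eqref{eq:system} is not distributionally observable,
whatever $A$, $C$, $Q$, and $T$ are.
\end{corollary}
\begin{IEEEproof}
If $\chi_N(\xi)\neq0$, each block of $\xi$ satisfies
$\|R^\top\xi_t\|_\infty<1$. Since $R^\top$ is injective, these $\xi$ form a
bounded set. Hence $V$ is bounded, and Theorem~\ref{thm:necessity} applies.
\end{IEEEproof}

\section{Conclusion and Outlook}

Two identities describe what the output law of a linear system reveals when
the noise is independent of the initial state. By~\eqref{eq:median}, it
determines the nominal output of an initial state, whatever the noise.
By~\eqref{eq:classes}, it carries exactly the values of the initial
characteristic function on the visible frequencies. The first identity proves
the statement of~\cite[Theorem~2]{MBS} on states. The second shows that its
statement on distributions needs a further hypothesis, and provides the exact
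one on $\R^n$. The statistical test of~\cite{MBS} compares output laws directly
and does not rely on~(D).

For bounded $\X$, (D) holds for all noise by Corollary~\ref{cor:tails}. For
unbounded $\X\neq\R^n$, density of $V$ is still sufficient, but we have not
determined when it is necessary.

\begin{thebibliography}{9}

\bibitem{MBS}
P.-F. Massiani, M. Buisson-Fenet, F. Solowjow, F. Di~Meglio, and S. Trimpe,
``Data-driven observability analysis for nonlinear stochastic systems,''
\emph{IEEE Trans. Autom. Control}, doi:10.1109/TAC.2023.3346812;
arXiv:2302.11979, 2023.

\bibitem{vH1}
R. van Handel, ``Observability and nonlinear filtering,''
\emph{Probab. Theory Relat. Fields}, vol.~145, 2009; arXiv:0708.3412.

\bibitem{vH2}
R. van Handel, ``Uniform observability of hidden Markov models and filter
stability for unstable signals,'' \emph{Ann. Appl. Probab.}, vol.~19, 2009.

\bibitem{MY}
C. McDonald and S. Y\"uksel, ``Stochastic observability and filter stability
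under several criteria,'' arXiv:1812.01772.

\bibitem{ZWEA}
S. Zeng, S. Waldherr, C. Ebenbauer, and F. Allg\"ower, ``Ensemble observability
of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~61, 2016;
arXiv:1507.01841.

\bibitem{WMTS}
L. Wang, I.~R. Manchester, J. Trumpf, and G. Shi, ``Initial-value privacy of
linear dynamical systems,'' arXiv:2008.10193, 2020.

\bibitem{Fel}
W. Feller, \emph{An Introduction to Probability Theory and Its Applications},
vol.~II, 2nd~ed. New York: Wiley, 1971.

\bibitem{SGFSL}
B.~K. Sriperumbudur, A. Gretton, K. Fukumizu, B. Sch\"olkopf, and G.~R.~G.
Lanckriet, ``Hilbert space embeddings and metrics on probability measures,''
\emph{J. Mach. Learn. Res.}, vol.~11, 2010; arXiv:0907.5309.

\bibitem{EW}
K. Evdokimov and H. White, ``Some extensions of a lemma of Kotlarski,''
\emph{Econometric Theory}, vol.~28, 2012.

\end{thebibliography}

\end{document}
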